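# Switching between the Dai–Yuan and Dai–Liao methods without sufficient descent: an exact convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjugate gradient methods whose parameter is a convex combination of the Dai–Yuan (DY) and Dai–Liao (DL) parameters. The steps satisfy the strong Wolfe conditions with Armijo constant at most 1/2. The method restarts when the parameter is not positive or the new direction fails to descend. The objective has a Lipschitz gradient and a bounded level set. For any prescribed schedule of DY and DL steps with infinitely many DL steps, we prove that in dimension at least two the method is globally convergent if and only if the number of consecutive DY steps is bounded. We also determine all sequences of upper bounds on the DY weight that guarantee convergence. Necessity comes from a smooth planar counterexample in which sufficient descent holds outside an arbitrarily sparse set of iterations. As a consequence, some schedules converge when the restart test requires sufficient descent, with any constant, and can fail when it requires only descent.

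**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Sufficient descent · Global convergence · Counterexample

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2}$$

where $g_k=g(x_k)$. Convergence proofs require either the descent condition $g_k^Td_k<0$ or the sufficient descent condition $g_k^Td_k\le -C\|g_k\|^2$ with a fixed $C>0$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{3}$$

Throughout, $0<\delta<\sigma<1$ and $\delta\le 1/2$. We call a step *exact* if $g_{k+1}^Td_k=0$.

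The parameters of Dai and Yuan [2] and of Dai and Liao [3] are

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k},$$

where $t\ge0$ is fixed. For $t=0$ the second is the Hestenes–Stiefel (HS) parameter. Following Andrei's combination of DY and HS [4], Hamel, Benrabia, Ghiat and Guebbai [1] proposed

$$\hat\beta_k=(1-\theta_k)\beta_k^{DL}+\theta_k\beta_k^{DY},\qquad 0\le\theta_k\le1,\tag{4}$$

with a weight derived from the Newton direction.

Their convergence argument allows arbitrary weights, but it uses sufficient descent at every iteration and a uniform positive lower bound on $\alpha_k$. The first property is established in [1] only at iterations with $0<\theta_k<1$. The second is inferred from $\alpha_k\ne0$, which does not imply it. This raises the question of which weights give convergence when neither property is available.

Earlier work suggests that sufficient descent should be dispensable. Powell [5] showed that the Polak–Ribière method, which agrees with HS for exact steps, can cycle. Gilbert and Nocedal [6] restored convergence by truncating the parameter at zero, assuming sufficient descent, and [3] gives a similar theorem for DL. Dai, Han, Liu, Sun, Yin and Yuan [7] then replaced sufficient descent by descent for methods of Fletcher–Reeves and Polak–Ribière type. The DY method and its hybrids with $0\le\beta_k\le\beta_k^{DY}$ need no sufficient descent assumption either [2, 8]. These theorems do not cover general weights in (4), where the parameter can exceed $\beta_k^{DY}$ and need not be small after a short step.

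On the negative side, the examples of Dai [9] and Diao [10] apply to the untruncated HS method, and Diao's iterates are unbounded. Lucambio Pérez and Prudente [11] recently separated descent from sufficient descent for the Fletcher–Reeves method in vector optimization. Their example uses two objectives and the weak Wolfe conditions, and they prove that this separation disappears under the strong Wolfe conditions.

We show that, when (4) is safeguarded only by a sign test and a descent test, the relevant condition is the following:

$$\text{there are }p\ge1\text{ and }a>0\text{ such that}\quad\sum_{i=k}^{k+p-1}(1-\theta_i)\ge a\quad\text{for all }k.\tag{5}$$

For objectives with a Lipschitz gradient and a bounded level set, (5) implies convergence. In dimension $n\ge2$ it is also necessary for every prescribed sequence of weights that takes finitely many values and is not eventually equal to 1. No monotonicity or regularity of the sequence is assumed. To our knowledge, this gives the first conjugate gradient methods for a scalar objective, with strong Wolfe steps, that converge under sufficient descent but not under descent.

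Section 2 states the method and its basic identities. Section 3 proves the convergence results. Section 4 constructs the counterexample and derives the exact criteria, and Section 5 concludes.

## 2 The hybrid conjugate gradient method

The tolerance $C$ below selects the restart test. The value $C=0$ asks for descent, and $C>0$ asks for sufficient descent.

**Algorithm 1**

1. Choose $x_0$ and $C\in[0,1)$. Set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Choose any $\alpha_k>0$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Compute $\hat\beta_k$ from (4).
5. If $\hat\beta_k>0$ and $g_{k+1}^T(-g_{k+1}+\hat\beta_kd_k)<-C\|g_{k+1}\|^2$, set $\beta_k=\hat\beta_k$. Otherwise restart by setting $\beta_k=0$.
6. Compute $d_{k+1}$ from (2), increase $k$ by one, and return to step 2.

A run *converges* if it stops or if $\liminf\|g_k\|=0$. We use the notation

$$\mu_k=1-\theta_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad w_k=-g_k^Tu_k,\qquad \rho_k=\frac{g_{k+1}^Tu_k}{w_k},$$

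$$r_k=\frac{\beta_k}{\beta_k^{DY}},\qquad q_k=-\frac{g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2},\qquad m_k=\frac{r_k}{(1+\rho_k)q_k}.$$

Thus $w_k>0$, $|\rho_k|\le\sigma$, $q_k>C$ and $r_k,m_k\ge0$. After a restart $r_k=0$. Otherwise $r_k$ equals

$$\hat r_k=\theta_k+\mu_k\frac{g_{k+1}^T(y_k-ts_k)}{\|g_{k+1}\|^2}=1-\mu_k\frac{g_{k+1}^T(g_k+ts_k)}{\|g_{k+1}\|^2}.\tag{6}$$

The next lemma is a form of the recurrence used by Dai and Yuan [2, 8].

**Lemma 1.** *At every iteration with $g_{k+1}\ne0$,*

$$\beta_kd_k=\frac{r_k\|g_{k+1}\|^2}{(1+\rho_k)w_k}u_k,\qquad q_k=\frac{1-\rho_k(r_k-1)}{1+\rho_k},\qquad m_k=1+\frac{r_k-1}{q_k},\tag{7}$$

$$\frac1{w_{k+1}^2}=\frac{m_k^2}{w_k^2}+\frac{1-(1-1/q_k)^2}{\|g_{k+1}\|^2}.\tag{8}$$

*If $C=0$ and $\theta_k=1$, then there is no restart, $m_k=1$, and $w_{k+1}\le w_k$.*

*Proof.* The first identity follows from $d_k^Ty_k=(1+\rho_k)w_k\|d_k\|$. Inserting it in (2) and multiplying by $g_{k+1}^T$ gives the second. The third follows from $q_k+r_k-1=r_k/(1+\rho_k)$.

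For (8), divide

$$\|\beta_kd_k\|^2=\|d_{k+1}+g_{k+1}\|^2=\|d_{k+1}\|^2+(1-2q_k)\|g_{k+1}\|^2$$

by $q_k^2\|g_{k+1}\|^4$.

If $\theta_k=1$, the trial value $\hat r_k=1$ gives $q_k=1/(1+\rho_k)>0$, so it is accepted when $C=0$. Then $m_k=1$, and the last numerator in (8) is $1-\rho_k^2>0$. □

We measure how long the method remembers earlier directions by

$$S_k=\sum_{i=0}^k\theta_i\theta_{i+1}\cdots\theta_{k-1},$$

where an empty product equals 1. For weights in $\{0,1\}$, the number $S_k-1$ counts the consecutive DY steps immediately before index $k$.

**Lemma 2.** *Condition (5) holds if and only if $(S_k)$ is bounded.*

*Proof.* Under (5), the inequality $\theta_i\le e^{-\mu_i}$ gives $S_k\le p/(1-e^{-a})$. If (5) fails, then for every $p$ there is a $k$ with $\mu_k+\dots+\mu_{k+p-1}\le1/2$. Every product of weights from this block is at least $1/2$, so $S_{k+p}\ge p/2$. □

## 3 Convergence analysis

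We make the same assumption as [1].

**Assumption 1.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

The algorithm is *globally convergent* if every run converges whenever Assumption 1 holds. This assumption is in force throughout the section, and $D$ denotes the diameter of $\Omega$.

By (3), we have $(1-\sigma)w_k\le L\|s_k\|$ and $f(x_k)-f(x_{k+1})\ge\delta w_k\|s_k\|$. Together these give Zoutendijk's condition [12]:

$$\sum_kw_k^2\le\frac{L\,(f(x_0)-\min f)}{\delta(1-\sigma)}.\tag{9}$$

The next proof uses the slow change of direction observed in [6], together with the idea from [7] of estimating two consecutive iterations at once.

**Lemma 3.** *Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. There are $k_0$ and $K$ such that, for $k_0\le k\le l$,*

$$w_k\le2w_l\,m_km_{k+1}\cdots m_{l-1},\tag{10}$$

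$$\sum_{i=k}^l\|s_i\|\le K\Big(1+\sum_{i=k}^lw_i\Big),\tag{11}$$

$$0\le r_k\le\theta_k+K\mu_k\|s_k\|.\tag{12}$$

*Proof.* Choose $k_0$ with $\sum_{k\ge k_0}w_k^2\le\varepsilon^2/4$. By (8),

$$w_i^2\,(1-w_{i+1}^2/\varepsilon^2)\le m_i^2w_{i+1}^2.$$

For $i\ge k_0$, the product of the factors in parentheses is at least $3/4$. This proves (10).

Next, (2) and the bound $\beta_i\|d_i\|\le\|d_{i+1}\|+\|g_{i+1}\|$ give

$$\|g_{i+1}\|^2=w_{i+1}\|d_{i+1}\|+\rho_iw_i\beta_i\|d_i\|\le(w_i+w_{i+1})\|d_{i+1}\|+w_i\|g_{i+1}\|.$$

Since $w_i\le\varepsilon/2$, it follows that $\|g_{i+1}\|/\|d_{i+1}\|\le2(w_i+w_{i+1})/\varepsilon$.

We also have $u_{i+1}=\lambda u_i-g_{i+1}/\|d_{i+1}\|$ for some $\lambda\ge0$. Taking norms gives $|\lambda-1|\le\|g_{i+1}\|/\|d_{i+1}\|$, and hence

$$\|u_{i+1}-u_i\|\le4(w_i+w_{i+1})/\varepsilon.$$

Summation by parts now yields

$$\sum_{i=k}^l\|s_i\|=u_l^T(x_{l+1}-x_k)-\sum_{i=k+1}^l(u_i-u_{i-1})^T(x_i-x_k)\le D+\frac{8D}{\varepsilon}\sum_{i=k}^lw_i.$$

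This proves (11). Finally, (12) follows from (6) once $K\ge(L+t)/\varepsilon$. □

**Lemma 4.** *Suppose that a run does not converge, and put $\kappa=(1-\sigma)/4$. There are $\eta>0$ and integer intervals $[k,l]$, with $k$ arbitrarily large, such that*

$$\sum_{i=k}^lw_i\ge\eta,\qquad w_i\le2w_l\,e^{-\kappa(\mu_i+\dots+\mu_{l-1})}\quad(k\le i\le l).\tag{13}$$

*Proof.* Lemma 3 applies. Call an index $i\ge k_0$ *short* if $K\|s_i\|\le1/2$. At a short index, (12) gives $0\le r_i\le1-\mu_i/2$. Then (7) gives $q_i\le2/(1-\sigma)$ and

$$m_i\le1-\kappa\mu_i.\tag{14}$$

Suppose that $\sum w_i<\infty$. By (11), all large indices are short. For a fixed large $k$, (10) and (14) then give $w_k\le2w_l\to0$ as $l\to\infty$, which is impossible.

Thus $\sum w_i=\infty$, while $w_i\to0$. There are therefore arbitrarily late intervals on which the sum of the $w_i$ lies in $[1,2]$. By (11), such an interval has at most $6K^2$ indices that are not short. Cut it after each of them. On one of the resulting pieces $[k,l]$, the sum is at least $\eta=1/(6K^2+1)$. The indices $k,\dots,l-1$ are short, so (10) and (14) give (13). □

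In the next two theorems the weights may depend on the run.

**Theorem 1.** *For any $C\in[0,1)$, every run whose weights satisfy (5) converges.*

*Proof.* Otherwise (5) and (13) give $\eta\le2pw_l/(1-e^{-\kappa a})$ for arbitrarily large $l$. This contradicts (9). □

**Remark 1.** The proof uses (4) only through (12), so it allows $t$ to vary in a bounded subset of $[0,\infty)$. This gives a safeguarded version of Theorem 3 of [1]. Indeed, before clipping, the Newton weight of [1] makes (4) equal to the DL parameter with $t=1$. After clipping, the parameter is the median of $\beta_k^{DY}$, $\beta_k^{DL}(1)$ and $\beta_k^{DL}(t)$. It is therefore a pure DL parameter for some $t_k\in[1,t]$, and that method converges once step 5 is added.

With sufficient descent, much less than (5) is enough.

**Theorem 2.** *If $C>0$, then every run with $\limsup_{N\to\infty}N^{-1/2}\sum_{k<N}\mu_k>0$ converges.*

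*Proof.* Suppose that the run does not converge. By (12) and (7), there is a $Q$ with $C<q_k\le Q$ for $k\ge k_0$. The same relations give

$$m_k-1\le\frac KC\|s_k\|-\frac{\mu_k}{Q}.$$

By (10), $m_{k_0}\cdots m_{N-1}\ge w_{k_0}/(2w_N)\ge1$ for large $N$. Hence $\sum_{k=k_0}^{N-1}(m_k-1)\ge0$, and (11) gives

$$\sum_{k=k_0}^{N-1}\mu_k\le\frac{QK^2}{C}\Big(1+\sum_{k=k_0}^{N-1}w_k\Big).$$

The right side is $o(\sqrt N)$, by (9) and the Cauchy–Schwarz inequality applied to tails. This contradicts the hypothesis. □

Condition (5) can also be replaced by randomness that the line search cannot foresee.

**Theorem 3.** *Let $C=0$, and fix $f$ and $x_0$. Let the weights be independent and identically distributed in $\{0,1\}$, with $\mathbb P(\theta_k=0)>0$. If each $\alpha_k$ is a function of $\theta_0,\dots,\theta_k$, then the run converges almost surely.*

*Proof.* Set $w_k=0$ after termination, and let $N_k=1+\min\{j\ge0:\theta_{k+j}=0\}$. This geometric random variable is independent of $w_k$, which depends only on $\theta_0,\dots,\theta_{k-1}$. By (9),

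$$\mathbb E\sum_kN_k^4w_k^2=\mathbb E(N_0^4)\;\mathbb E\sum_kw_k^2<\infty.$$

So, almost surely, $N_kw_k\le\sqrt{w_k}$ for all large $k$.

Suppose that such a run does not converge. Take a late interval $[k,l]$ from Lemma 4, and cut it after every $i<l$ with $\theta_i=0$. A piece starting at $i$ has at most $N_i$ elements, and $w$ is nonincreasing on it by Lemma 1. Its contribution to the sum in (13) is therefore at most $\sqrt{w_i}$. If $j$ pieces follow it, then (13) gives $w_i\le2w_le^{-\kappa j}$. Hence

$$\eta\le\sqrt{2w_l}\sum_{j\ge0}e^{-\kappa j/2},$$

which is impossible for large $l$. □

## 4 Counterexample and exact criteria

**Theorem 4.** *Let $C=0$, and fix $\delta$, $\sigma$ and $t$. Let $(\theta_k)$ be a prescribed sequence in $[0,1]$ such that, for some $c\in[0,1)$,*

$$\sup\{S_k:\theta_k\le c\}=\infty.\tag{15}$$

*Then there are a function $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a compact set, and a run of Algorithm 1 on $f$ with the following properties.*

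1. *The gradients satisfy $\inf_k\|g_k\|>0$.*
2. *No restart occurs, so $\beta_k=\hat\beta_k>0$ for all $k$.*
3. *Except at indices $l_1<l_2<\cdots$, step $k$ is exact and $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$. The $l_j$ can be required to exceed any given sequence.*

The run travels around two quadratic wells. It uses a stretch of weights with long memory to make a half-turn in one well. A single inexact step then makes the direction almost orthogonal to the gradient. This lets the run spend any prescribed number of iterations on a nearly straight path, with almost no decrease in $f$. It enters the other well when the next suitable stretch begins.

The motion inside a well is the slow spiral that Powell [13] observed for the Fletcher–Reeves method. Prescribing the iterates and then interpolating the objective follows [5, 9].

Let $v_k$ be $u_k$ rotated counterclockwise through $\pi/2$, and write

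$$g_k=\|g_k\|(-\sin\phi_k\,u_k+\chi_k\cos\phi_k\,v_k),\qquad 0<\phi_k\le\pi/2,\quad\chi_k=\pm1.$$

**Lemma 5.** *Suppose that $g_{k+1}=\chi\|g_{k+1}\|v_k\ne0$ with $\chi=\pm1$, and that*

$$J_{k+1}:=\frac{\|g_{k+1}\|-\chi\chi_k\mu_k\|g_k\|\cos\phi_k}{\|g_k\|\sin\phi_k}>0.\tag{16}$$

*Then there is no restart, $\cot\phi_{k+1}=J_{k+1}$ and $\chi_{k+1}=\chi$. The vector $u_{k+1}$ is $u_k$ rotated through the angle $-\chi\phi_{k+1}$.*

*Proof.* The step is exact. Formulas (6) and (7) give $\hat\beta_kd_k=\|g_{k+1}\|J_{k+1}u_k$ and $q_k=1$. Thus the trial parameter is accepted, and $d_{k+1}=\|g_{k+1}\|(J_{k+1}u_k-\chi v_k)$. The remaining claims follow from this expression. □

*Proof of Theorem 4.* All constants in $O(\cdot)$ depend only on $c$, $\sigma$ and $t$.

**Step 1: windows.** A *window* is a pair $i<l$ of consecutive elements of $\{k:\theta_k\le c\}$. Its size is

$$T=\sum_{k=i+1}^l\theta_k\cdots\theta_{l-1}.$$

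We have $S_l\le T+cS_i$, so (15) forces the sizes to be unbounded. Choose a sequence of windows along which $T\to\infty$ and $\mu_i\to\mu_*\in[1-c,1]$. Pass to a subsequence $(i_j,l_j)$, $j\ge1$, such that the numbers $h_j=T_j^{-1/2}$ satisfy

$$i_{j+1}\ge l_j+2,\qquad h_{j+1}\le h_j/12,\qquad h_j+|\mu_{i_{j+1}}-\mu_*|\le\epsilon_j.\tag{17}$$

Here $\epsilon_j>0$ is small enough for the estimates below. The required smallness depends only on $j$, $c$, $\sigma$ and $t$. The windows can be chosen as late as we wish.

**Step 2: the base function.** Put $z_\pm=(\pm10,0)$ and $b=\sigma(1-c)/2$. Write $x=(x^{(1)},x^{(2)})$, and let $B(z,R)$ denote a closed disc. Choose an even function $F\in C^\infty(\mathbb R^2)$ with

$$F(x)=\begin{cases}\tfrac12(\|x-z_\pm\|^2-1)&\text{on }B(z_\pm,2),\\ -b\,(x^{(2)}-1)&\text{on }B((-4,1),3/4),\\ (x^{(2)}-1)/\mu_*&\text{on }B((4,1),3/4),\\ \|x\|^2&\text{for }\|x\|\ge20.\end{cases}$$

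This is possible because these four discs and their images under $x\mapsto-x$ form six disjoint discs.

Let $U_j^\pm=B((\pm4+2^{-j},1),2^{-j}/4)$. These small discs are disjoint, and $F$ is affine on each of them. For each, fix a smooth cutoff supported in it and equal to 1 on the concentric disc of half the radius.

Stage $j$ carries the run from $x_{i_j+1}$ in one well to $x_{i_{j+1}+1}$ in the other. It modifies $F$ only in $U_j^\pm$ and their images under $x\mapsto-x$. By symmetry, we describe every stage as starting near $z_-$. We abbreviate

$$i=i_j,\quad l=l_j,\quad h=h_j,\quad i'=i_{j+1},\quad h'=h_{j+1}.$$

**Step 3: the half-turn.** Let $\Lambda$ be an oriented line with unit direction $u$ and left unit normal $v$. Call it *admissible* for stage $j$ if the polar angle of $u$ lies in $(\pi-1,\pi+1)$ and

$$R:=v^T(x-z_-)\in(1+h,1+2h)\qquad(x\in\Lambda).$$

For $0<\tau\le7$, say that the stage *starts from* $(\Lambda,\tau)$ if step $i$ is an exact step along $\Lambda$, without restart, and

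$$x_{i+1}=z_-+Rv,\qquad g_{i+1}=Rv,\qquad\tan\phi_{i+1}=\tau h^2\,\theta_{i+1}\cdots\theta_{l-1}.\tag{18}$$

The product is positive because its factors exceed $c$. These data determine $d_{i+1}=R(\cot\phi_{i+1}\,u-v)$.

For $i<k<l$, take the exact step for the quadratic in this well. It gives $g_{k+1}=\|g_k\|\cos\phi_k\,v_k$. It decreases $F$ by $\frac12w_k\|s_k\|$, so (3) holds. By Lemma 5, $\cot\phi_{k+1}=\theta_k\cot\phi_k$. Therefore

$$\tan\phi_k=\tau h^2\,\theta_k\cdots\theta_{l-1}\le7h^2\quad(i<k\le l),\qquad\sum_{k=i+1}^l\tan\phi_k=\tau.$$

In particular $\sum_{k=i+1}^l\phi_k^2\le49h^2$, and so

$$\|x_k-z_-\|=R+O(h^2)\quad(i<k\le l),\qquad w_l=O(h^2),\qquad F(x_l)\ge h-O(h^2).\tag{19}$$

These iterates thus stay inside the well.

From $u_i$ to $u_l$, the direction turns clockwise through $\sum_{k=i+1}^l\phi_k$. This angle is continuous and strictly increasing in $\tau$. It tends to 0 as $\tau\to0$ and exceeds 6 at $\tau=7$. Hence the polar angle $\psi$ of $u_l$ runs through $[-h,h]$ as $\tau$ runs through a compact subinterval of $(0,7)$. From now on we consider only pairs $(\Lambda,\tau)$ with $|\psi|\le h$.

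**Step 4: the inexact step.** Let $x_{l+1}$ be the point of the search ray with first coordinate $-4+2^{-j}$. Its second coordinate is $1+O(h)$. For $\rho\in[0,\sigma]$, prescribe

$$f(x_{l+1})=h/2,\qquad g_{l+1}=\rho w_lu_l-bv_l.$$

Then $\rho_l=\rho$. By (19), the decrease in $f$ is at least $h/2-O(h^2)$, whereas $w_l\|s_l\|=O(h^2)$. Thus (3) holds.

By (6),

$$\hat r_l-1=\mu_l\,\frac{b\|g_l\|\cos\phi_l+\rho w_l(w_l-t\|s_l\|)}{b^2+\rho^2w_l^2}=\frac{\mu_l}{b}+O(h),$$

and the derivative of this expression in $\rho$ is $O(h^2)$. Since $\mu_l/b\ge2/\sigma$, the function $1-\rho(\hat r_l-1)$ has negative derivative on $[0,\sigma]$. It equals 1 at $\rho=0$ and is negative at $\rho=\sigma$. Its unique zero $\rho^*\in(0,\sigma)$ depends continuously on $(\Lambda,\tau)$.

By (7), there is no restart for $\rho<\rho^*$. Also $\hat\beta_l\|d_l\|\ge b^2/(2w_l)$, so the trial direction $-g_{l+1}+\hat\beta_ld_l$ is nonzero and makes an angle $O(h^2)$ with $u_l$. At $\rho=\rho^*$ it is orthogonal to $g_{l+1}$.

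Let $\Lambda^0$ be the oriented line through $x_{l+1}$ in this limiting direction, with unit direction $u^0$ and left normal $v^0$. We have $\chi_{l+1}=-1$, and

$$u_{l+1}\to u^0,\qquad\phi_{l+1}\to0\qquad\text{as }\rho\uparrow\rho^*.\tag{20}$$

The signed distance from $z_+$ to $\Lambda^0$ is

$$R^0=(v^0)^T(x_{l+1}-z_+)=v_l^T(x_l-z_+)+O(h^2)=R+20\sin\psi+O(h^2).$$

It is less than 1 at $\psi=-h$ and greater than $1+2h$ at $\psi=h$.

Call $(\Lambda,\tau)$ *good* for stage $j$ if $\Lambda$ is admissible, $0<\tau<7$, $|\psi|<h$ and $R^0\in(1+h',1+2h')$. We have established three facts:

- Every admissible line belongs to a good pair, by the intermediate value theorem.
- The good pairs form an open set, by continuity.
- For a good pair, $-\Lambda^0$ is admissible for stage $j+1$.

**Step 5: waiting for the next window.** Suppose that stage $j$ starts from a good pair. Fix $\tau'$ such that $(-\Lambda^0,\tau')$ is good for stage $j+1$. Let $J^*>0$ be the value of $\cot\phi_{i'+1}$ that (18) prescribes for $\tau'$ at that stage.

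Fix abscissae $\xi_{l+2}<\dots<\xi_{i'}$ within $2^{-j}/16$ of $4+2^{-j}$. Put $\gamma^*=R^0/\mu_{i'}$, so that $\gamma^*>1$. For a small $\zeta\in(0,1/4)$, fix numbers

$$\gamma^*-2\zeta<\gamma_{l+2}<\dots<\gamma_{i'-1}<\gamma^*-\zeta.$$

This list is empty if $i'=l+2$. Leave $\gamma_{i'}\in[\gamma^*-\zeta,\gamma^*+\zeta]$ free.

For $l+2\le k\le i'$, let $x_k$ be the point of the preceding search ray with abscissa $\xi_k$, and prescribe $g_k=\gamma_kv_{k-1}$. Prescribe the values by

$$f(x_{l+2})=h/3,\qquad f(x_{k+1})=f(x_k)-w_k\|s_k\|\quad(l+2\le k<i').$$

At step $l+1$, the numerator in (16) is at least $\gamma_{l+2}$. At each later step $k<i'$, it is at least $\gamma_{k+1}-\gamma_k>0$. By (20), Lemma 5 and induction over these finitely many steps, the construction is well defined and has no restart when $\rho$ is close to $\rho^*$. Moreover, as $\rho\uparrow\rho^*$, uniformly in $\gamma_{i'}$,

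$$\phi_k\to0,\quad u_k\to u^0,\quad x_k\to x_k^0,\quad f(x_k)\to h/3\qquad(l+2\le k\le i'),\tag{21}$$

where $x_k^0$ is the point of $\Lambda^0$ with abscissa $\xi_k$.

Let $\Lambda'$ be the search line from $x_{i'}$, and let $x_{i'+1}$ be its point nearest to $z_+$. This point lies in the second well, and $g_{i'+1}=R'v_{i'}$ with $R'\to R^0$. The quotient in (16) is

$$J_{i'+1}=\frac{R'-\mu_{i'}\gamma_{i'}\cos\phi_{i'}}{\gamma_{i'}\sin\phi_{i'}}.$$

As $\rho\uparrow\rho^*$, it tends to $+\infty$ for $\gamma_{i'}=\gamma^*-\zeta$ and to $-\infty$ for $\gamma_{i'}=\gamma^*+\zeta$. It is continuous in $\gamma_{i'}$. For every $\rho<\rho^*$ close enough to $\rho^*$, we can therefore choose $\gamma_{i'}$ with $J_{i'+1}=J^*$.

After the symmetry $x\mapsto-x$, stage $j+1$ then starts from $(-\Lambda',\tau')$. Since $\Lambda'\to\Lambda^0$ and the good pairs form an open set, this pair is good when $\rho$ is close enough to $\rho^*$.

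Steps $l+1,\dots,i'$ are exact, so only the first inequality in (3) remains to be checked. It holds by definition for $l+2\le k<i'$. At step $l+1$ the decrease is $h/6$. At step $i'$ it is at least $h/12-o(1)$, because $F(x_{i'+1})\le3h'\le h/4$. At both of these steps $w_k\|s_k\|\to0$. Hence (3) holds throughout when $\rho$ is close enough to $\rho^*$.

**Step 6: interpolation.** Consider the affine functions

$$A^-(x)=h/2+g_{l+1}^T(x-x_{l+1}),\qquad A^+(x)=h/3+\gamma^*(v^0)^T(x-x_{l+1}).$$

By (17) and Step 4, the affine function $A^\pm-F$ on $U_j^\pm$ has coefficients $O(\epsilon_j)$. Multiply each difference by its cutoff from Step 2. For small $\epsilon_j$, the sum of the two corrections has $C^j$ norm at most $2^{-j-1}$. Also, $x_{l+1}$ and all the $x_k^0$ lie in the interiors of the discs where the respective cutoffs equal 1. These requirements on $\epsilon_j$ do not depend on the number of waiting steps.

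The data at $x_{l+1}$ are now matched. Around the distinct points $x_k^0$, fix further cutoffs, each equal to 1 near its point, with disjoint supports inside the half-radius disc of $U_j^+$. Since $A^+=h/3$ on $\Lambda^0$, (21) gives

$$f(x_k)-A^+(x_k)\to0,\qquad\|g_k-\nabla A^+\|\le2\zeta+o(1).$$

Correct these discrepancies by affine functions multiplied by the new cutoffs. Choose first $\zeta$ small, and then $\rho<\rho^*$ close enough to $\rho^*$. All the requirements of Step 5 are then met, and these further corrections have total $C^j$ norm at most $2^{-j-1}$.

We obtain a smooth function $E_j$, supported in $U_j^-\cup U_j^+$, with $\|E_j\|_{C^j}\le2^{-j}$. The function $F+E_j$ has all the values and gradients prescribed in stage $j$. The next stage starts from a good pair, so the construction continues indefinitely.

**Step 7: the initial iterations.** Take a good pair for stage 1, and let $J$ be the value of $\cot\phi_{i_1+1}$ required by (18). Put $J_k=kJ/(i_1+1)$ for $0\le k\le i_1+1$. Start with any $g_0\ne0$ and $d_0=-g_0$, so that $\cot\phi_0=J_0=0$.

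For $k=0,\dots,i_1$, apply Lemma 5 with $\chi=-\chi_k$ and

$$\|g_{k+1}\|=\|g_k\|\sin\phi_k\,(J_{k+1}-\mu_kJ_k)>0.$$

This gives $\cot\phi_k=J_k$ at every index. For exact steps, the direction recurrence does not involve the step lengths, and it commutes with scaling and with orthogonal maps. We may therefore arrange that $u_{i_1}=u$ and $g_{i_1+1}=Rv$.

Starting from $x_{i_1+1}$ in (18), define $x_k=x_{k+1}-\alpha_kd_k$ backwards, with $\alpha_k$ so large that $\|x_k\|>\|x_{k+1}\|+20$. Set $f(x_k)=f(x_{k+1})+w_k\|s_k\|$. These steps satisfy (3). Their finitely many data are matched by a smooth correction $E_0$ with compact support in $\{\|x\|>20\}$.

Finally, put

$$f(x)=F(x)+E_0(x)+\sum_{j\ge1}\big(E_j(x)+E_j(-x)\big).$$

The series converges in every $C^m$ norm, and the corrections have disjoint supports. So $f$ is smooth, equals $\|x\|^2$ outside a compact set, and generates the constructed run. For $k>i_1$ we have $\|g_k\|\ge b$. No restart occurs, and only the steps $l_j$ are inexact. □

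This function satisfies Assumption 1. Adding the squares of further variables extends the example to every $n\ge2$. For $n=1$ we have $w_k=|g_k|$, so every run converges by (9).

We can now state the criteria.

**Theorem 5.** *Let $n\ge2$ and $C=0$.*

*(i) Let $(\theta_k)$ be a prescribed sequence with values in $[0,c]\cup\{1\}$ for some $c\in[0,1)$. This includes every sequence with finitely many values. Algorithm 1 is globally convergent if and only if either $\theta_k=1$ for all large $k$, or the blocks of consecutive indices with $\theta_k=1$ have bounded length.*

*(ii) Let $(\bar\theta_k)$ be any sequence in $[0,1]$. Algorithm 1 is globally convergent for every choice of weights $0\le\theta_k\le\bar\theta_k$ if and only if $(\bar\theta_k)$ satisfies (5).*

*Proof.* (i) Bounded blocks imply (5), so Theorem 1 applies. If $\theta_k=1$ eventually and $\|g_k\|\ge\varepsilon>0$ for all $k$, then Lemma 1 gives $w_k^{-2}=O(k)$, contrary to (9). This is the argument of [2].

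In the remaining case there are arbitrarily long finite blocks of ones. The index $k$ following a maximal block of length $p$ has $\theta_k\le c$ and $S_k\ge p+1$. Theorem 4 applies.

(ii) If $(\bar\theta_k)$ satisfies (5), so does every smaller sequence, and Theorem 1 applies.

Otherwise the corresponding sums $\bar S_k$ are unbounded, by Lemma 2. Choose $k_1<k_2<\cdots$ with $\bar S_{k_{j+1}}\ge\bar S_{k_j}+j$. Set $\theta_k=0$ at these indices and $\theta_k=\bar\theta_k$ elsewhere. Then $S_{k_{j+1}}\ge\bar S_{k_{j+1}}-\bar S_{k_j}\ge j$, and Theorem 4 applies with $c=0$. □

**Corollary 1.** *Let $n\ge2$. Consider a prescribed schedule of DY and DL steps in which the DL steps have positive upper density and the blocks of DY steps have unbounded length. Algorithm 1 is globally convergent for every $C\in(0,1)$, but not for $C=0$.*

*Proof.* Combine Theorem 2 with Theorem 5(i). □

For example, take DY steps when $2^j\le k<2^j+j$ for some $j\ge1$, and DL steps otherwise. Only $O(\log^2N)$ of the first $N$ steps are DY steps, yet descent does not guarantee convergence.

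Almost every sequence of fair coin tosses also satisfies the hypothesis of Corollary 1. So, for $C=0$, almost every schedule fails on some objective. By Theorem 3, however, each fixed objective is handled successfully by almost every schedule, provided that the line search does not use future tosses.

## 5 Conclusion

Under Assumption 1 and the strong Wolfe conditions, we have determined which prescribed schedules of DY and DL steps, and which upper bounds on the DY weight, make Algorithm 1 globally convergent with a plain descent test. The criteria do not depend on $t$, on the line search constants in the stated range, or on the dimension $n\ge2$. They show that sufficient descent cannot in general be dropped for the family (4), even on an arbitrarily sparse set of iterations.

The counterexample depends on the weight sequence, and its steps are not claimed to be the first local minimizers along the search rays. For individual weight sequences, one case is not settled in general: $(S_k)$ is unbounded, but $\theta_k\to1$ along every subsequence on which $S_k\to\infty$.
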